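# A SMOOTHED COMPLEXITY ANALYSIS FOR INTERIOR–POINT ALGORITHMS ON PROBLEMS WITH MANY VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of Newton steps needed to follow the ordinary central path of a linear program with $m$ equations and $n$ variables. The matrix is arbitrary, with columns of norm at most one, and is not perturbed. The right–hand side and the costs receive Gaussian noise of standard deviations $\sigma$ and $\tau$. We assume that, throughout the likely range of the noise, interior solutions exist and the relevant primal and dual central points have norms at most $R_P$ and $R_D$. From a given well–centered point, a predictor–corrector algorithm then reduces the duality gap by the factor $2^{t}$ in an expected number of
$$O\!\left(m^{3/2}\,\frac{R_P}{\sigma}\Big(\frac{R_P}{\sigma}+\frac{R_D}{\tau}\Big)^{1/2}\,t\,\ln^3 n\right)$$
Newton steps. For algorithms that take the standard directions and stay in an $\infty$–norm neighbourhood, the exponent of $R_D/\tau$ cannot be lowered, even when $m=2$.

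**Keywords:** Linear programming, primal–dual interior–point methods, scaled projections, smoothed analysis.

## 1 Introduction

When the number $m$ of equations is held fixed and the number $n$ of variables grows, the iteration counts of interior–point codes increase very slowly (see Bixby et al. [4]). The standard bound, $O(\sqrt n\,t)$ iterations for $t$ bits of progress, does not reflect this. Tunçel [17] looked for an explanation in the $\infty$–norm of scaled projections. For an integral matrix with largest subdeterminant $\Delta$ he obtained the bound $O(m^2\Delta^2\kappa^2(D)t)$. Here $\kappa(D)$ is the condition number of the current diagonal scaling which, as he observed, diverges as the algorithm converges.

We prove bounds that hold for a whole run and are polylogarithmic in $n$, after a random perturbation that leaves the matrix untouched. The main result, Corollary 4.1, is the bound in the abstract. It needs a well–centered starting point, and it needs interior solutions and bounded central points throughout the likely range of the noise (Assumption 4.1). It needs no condition on the subdeterminants. If the matrix is integral, a similar hypothesis and noise in the right–hand side alone give a bound with polynomial dependence on $m$ and $\Delta$ (Theorem 4.2).

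To our knowledge, all earlier bounds for Newton steps along this path that cover arbitrary matrices grow like a power of $n$. Such growth is unavoidable in the worst case (Todd and Ye [16]; Deza, Nematollahi and Terlaky [6]). The smoothed analysis of Dunagan, Spielman and Teng [7] controls the required precision and keeps the factor $\sqrt n$. One can replace $\sqrt n$ by $\sqrt m$ by following a different path, defined by the universal barrier of Nesterov and Nemirovskii [13] or, up to logarithms, by the weights of Lee and Sidford [11]. Those bounds are better than ours, but they do not concern the unweighted path on which the slow growth was observed.

The closest precedents concern the simplex method. In the smoothed model of Spielman and Teng [15], Vershynin [18] proved a pivot bound polylogarithmic in $n$, and Bach and Huiberts [2] obtained the optimal exponent $1/2$ for the inverse noise level. Kelner and Spielman [8], and Bach, Black, Huiberts and Kafer [1], randomize only the right–hand side and the objective. Dadush and Hähnle [5] obtain bounds in $m$ and $\Delta$ from a random objective. These analyses count vertices and so can ignore redundant constraints, whereas every constraint influences the central path.

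The primal and dual problems are
$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$
The matrix $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$, and $n\ge3$. Let $\mathcal F_0$ be the set of feasible pairs $(x,s)>0$. We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\circ$ for the componentwise product, and $\mu=x^Ts/n$. If $\mathcal F_0\neq\emptyset$, every $\mu>0$ determines a unique *central point*, which satisfies $x\circ s=\mu e$. All constants hidden in $O(\cdot)$ are absolute.

For $\gamma\in[0,1]$, the primal–dual direction of Kojima, Mizuno and Yoshise [9] is defined by
$$A\,dx=0,\qquad ds\in\operatorname{range}(A^T),\qquad s\circ dx+x\circ ds=\gamma\mu e-x\circ s .$$
A *Newton step* moves to $(x,s)+\alpha(dx,ds)$ with $\alpha\in(0,1]$. A *full* step has $\alpha=1$ and changes $\mu$ to $\gamma\mu$. We use two neighbourhoods of the types studied by Mizuno, Todd and Ye [12]:
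$$\mathcal N_2:=\{(x,s)\in\mathcal F_0:\|x\circ s-\mu e\|_2\le\mu/300\},\qquad \mathcal N_\infty:=\{(x,s)\in\mathcal F_0:\|x\circ s-\mu e\|_\infty\le\mu/2\}.$$

Fix $\bar\mu>0$ and $t\ge1$, and put $r:=\lceil\log_2\log_2n\rceil+1$. We are given $(x,s)\in\mathcal N_2$ with $\mu\le\bar\mu$.

**Algorithm:**

> $\eta:=1$
>
> While $\mu>2^{-t}\bar\mu$ do
>
> - *Trial:* from $(x,s)$ take one full step with $\gamma=2^{-\eta}$, and then $r-1$ full steps with $\gamma=1$. Abandon the trial if a point falls outside $\mathcal N_\infty$.
> - If the trial is completed and ends in $\mathcal N_2$, it *succeeds*: replace $(x,s)$ by its last point and set $\eta:=\min\{2\eta,1\}$.
> - Otherwise it *fails*: keep $(x,s)$ and set $\eta:=\eta/2$.
>
> end

This is the usual step control of continuation methods. It uses no weights and no knowledge of the noise. We count all Newton steps, including those of failed trials.

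Section 2 attaches a number $M$ to the scaled projection at a central point. Section 3 bounds the number of Newton steps by an integral of $M$ along the path. Section 4 estimates the expectation of $M$ and gives the lower bound. Section 5 contains concluding remarks.

## 2 Scaled Projections and Adapted Norms

Let $(x,y,s)$ be the central point for $\mu$. Let $\Pi$ be the orthogonal projection onto the range of $XA^T$, and define
$$H:=AXS^{-1}A^T,\qquad g_j:=H^{-1}a_j/s_j,\qquad h_j:=\Pi_{jj}.$$
Since $X=\mu S^{-1}$, we have
$$(\Pi z)_j=g_j^TAXz,\qquad \Pi_{ji}=\mu\,\frac{a_i^Tg_j}{s_i},\qquad (\Pi e)_j=g_j^Tb,\qquad \|\Pi e\|_2^2=\frac{b^TH^{-1}b}{\mu}.\tag{1}$$
Also $h_j=x_ja_j^Tg_j\in[0,1]$ and $\sum_jh_j=m$.

The error of a Newton step is formed from projections and componentwise products. The $2$–norm behaves well under both operations, but $\|\Pi e\|_2$ can be as large as $\sqrt n$. The $\infty$–norm behaves badly under $\Pi$. We therefore let the norm depend on the point.

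Call a norm $\nu$ on $\mathbb R^n$ *adapted* if
$$\nu(z\circ w)\le\nu(z)\nu(w)\quad\text{and}\quad\nu(\Pi z)\le\nu(z)\qquad\text{for all }z,w.$$
Taking for $w$ a coordinate vector shows that $\|z\|_\infty\le\nu(z)$. Define
$$M(\mu):=1+\inf\{\nu(\Pi e):\ \nu\text{ is adapted}\}.$$
The $2$–norm is adapted, so
$$M\le1+\sqrt n.\tag{2}$$
All our upper bounds on $M$ are Borel functions of $(b,c,\mu)$. Integrals and expectations of $M$ may be read as those of the smallest of these bounds.

**Lemma 2.1.** *There is an adapted norm $\|\cdot\|_*$ such that $\|e\|_*\le M$ and $\|z\|_*\le\|z\|_2$ for all $z$.*

**Proof:** Choose an adapted $\nu$ with $\nu(\Pi e)\le M$, and put
$$\|z\|_*:=\min\{M|\alpha|+\nu(z')+\|z''\|_2:\ z=\alpha e+z'+z''\}.$$
This is at least $\|z\|_\infty$, so it is a norm. It satisfies the two stated inequalities. The decomposition $\Pi z=0\cdot e+(\alpha\Pi e+\Pi z')+\Pi z''$ gives $\|\Pi z\|_*\le\|z\|_*$.

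Take optimal decompositions of $z$ and of $w=\beta e+w'+w''$. Then
$$z\circ w=\alpha\beta e+(\alpha w'+\beta z'+z'\circ w')+\big((\alpha e+z')\circ w''+z''\circ w\big).$$
Since $M\ge1$, the first two terms together cost at most $(M|\alpha|+\nu(z'))(M|\beta|+\nu(w'))$. The third costs at most $(M|\alpha|+\nu(z'))\|w''\|_2+\|z''\|_2\|w\|_*$. These bounds add up to $\|z\|_*\|w\|_*$. □

Our main construction uses the $2$–norm on a few coordinates and a mixture of the $2$– and $\infty$–norms on the others. Mixed norms of the latter kind are used in [11].

**Lemma 2.2.** *Partition the indices into sets $I$ and $J$. Let*
$$W:=\max_{i\in I}\Pi_{ii}+\max_{i\in I}\sum_{j\in J}|\Pi_{ji}|,$$
*with $W:=0$ if $I=\emptyset$. Then $M\le1+2\|(\Pi e)_J\|_2+2\sqrt W\,\|\Pi e\|_2$.*

**Proof:** Put
$$[z]:=\max\{\|z_I\|_\infty,\|z_J\|_2\},\qquad \nu_0(z):=\max\{[z],\,[\Pi z],\,\sqrt W\|z\|_2\}.$$
Clearly $\nu_0(\Pi z)\le\nu_0(z)$. Let $\nu_0(z),\nu_0(w)\le1$. Since $\|z\|_\infty\le1$, both $[z\circ w]$ and $\sqrt W\|z\circ w\|_2$ are at most one.

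Because $|\Pi_{ki}|\le\sqrt{\Pi_{kk}\Pi_{ii}}$, each column of $\Pi$ with index in $I$ has $[\,\cdot\,]$–norm at most $W$. Hence
$$[\Pi(z\circ w)]\le\|(z\circ w)_J\|_2+W\|(z\circ w)_I\|_1\le1+W\|z\|_2\|w\|_2\le2 .$$
So $2\nu_0$ is adapted. To evaluate it at $\Pi e$, note that $|(\Pi e)_i|\le\sqrt{\Pi_{ii}}\,\|\Pi e\|_2\le\sqrt W\|\Pi e\|_2$ for $i\in I$. □

A second construction is suited to integral matrices. The determinantal expansion in its proof is of the kind used by Ben–Tal and Teboulle [3].

**Lemma 2.3.** *Let $A$ be integral, with no zero column and with all subdeterminants at most $\Delta$ in absolute value. Then*
$$\|g_j\|_2\le\sqrt m\,\Delta\;a_j^Tg_j\quad\text{for all }j,\qquad M\le1+m^2\Delta^2\|b\|_2\max_j\|g_j\|_2 .$$

**Proof:** For a set $B$ of $m-1$ column indices, define the vector $q_B$ by $q_B^Tu=\det[A_B,u]$. It is integral, and $\|q_B\|_2\le\sqrt m\Delta$. The Cauchy–Binet formula gives
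$$\operatorname{adj}H=\sum_B\Big(\prod_{i\in B}\frac{x_i}{s_i}\Big)q_Bq_B^T .$$
By integrality, $|q_B^Ta_j|\le(q_B^Ta_j)^2$. The first assertion follows.

Put $G_j:=\|g_j\|_2$ and $\Gamma:=m^2\Delta^2\max_jG_j$. We have $x_jG_j\le\sqrt m\Delta h_j$ and $\|a_j\|_2\le\sqrt m\Delta$, so $\sum_jx_j\|a_j\|_2G_j^2\le\Gamma$. Define
$$\nu(z):=\Gamma\max\Big\{\|AXz\|_2,\ \max_j|z_j|/G_j\Big\}.$$
From (1) and $AX\Pi=AX$ we get $\nu(\Pi z)=\Gamma\|AXz\|_2\le\nu(z)$. If $\nu(z),\nu(w)\le1$, then $|z_jw_j|\le G_j^2/\Gamma^2\le G_j/\Gamma$, and the first of these inequalities gives $\|AX(z\circ w)\|_2\le1/\Gamma$. Thus $\nu$ is adapted, and $\nu(\Pi e)=\Gamma\|b\|_2$. □

## 3 Analysis of the Number of Newton Steps

This section is deterministic. We first carry out the classical quadratic convergence argument in the norm of Lemma 2.1.

**Lemma 3.1.** *Consider a trial from $(x,s)\in\mathcal N_2$ with $\gamma=2^{-\eta}$. If $\eta M(\hat\mu)\le1/300$ for some $\hat\mu\in[\gamma\mu,\mu]$, then the trial succeeds.*

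**Proof:** Let $(\hat x,\hat s)$ be the central point for $\hat\mu$, with its projection $\Pi$ and norm $\|\cdot\|_*$. The pairs satisfying the linear equations of $(P)$ and $(D)$ are exactly the pairs
$$\hat x\circ(e+u),\quad\hat s\circ(e+v),\qquad\text{where } v=\Pi z,\quad u=z-\Pi z,\quad z\in\mathbb R^n.$$
Here $\|v\|_*\le\|z\|_*$ and $\|u\|_*\le2\|z\|_*$. The componentwise product of the pair is $\hat\mu(e+z+u\circ v)$.

We claim that a pair in $\mathcal F_0$ with product $\hat\mu(e+w)$, where $\|w\|_*\le1/100$, has $\|z\|_*\le1/50$. The map $z\mapsto w-u\circ v$ sends the ball of radius $1/50$ into itself, so it has a fixed point by Brouwer's theorem. This fixed point gives a pair in $\mathcal F_0$ with the prescribed product. Two such pairs coincide, because $\sum_j(x_j-x_j')(s_j-s_j')=0$ and each term is negative unless $x_j=x_j'$. The claim follows.

Both $|\mu/\hat\mu-1|$ and $|\gamma\mu/\hat\mu-1|$ are at most $\eta$. So the starting pair has $\|w\|_*\le\eta M(\hat\mu)+2/300\le1/100$. The same bound holds for the central point $(x^*,s^*)$ for $\gamma\mu$. Let $z^*$ represent that point, let $z^k$ represent the $k$th point of the trial, and put $\varepsilon_k:=\|z^k-z^*\|_*$. By the claim, $\|z^*\|_*\le1/50$ and $\varepsilon_0\le1/25$.

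Every step of the trial satisfies $s^k\circ x^{k+1}+x^k\circ s^{k+1}-x^k\circ s^k=x^*\circ s^*$. Equivalently,
$$(e+v^k)\circ(u^{k+1}-u^*)+(e+u^k)\circ(v^{k+1}-v^*)=(u^k-u^*)\circ(v^k-v^*).$$
Hence $\varepsilon_{k+1}\le2\varepsilon_k^2+4\|z^k\|_*\varepsilon_{k+1}$. If $\varepsilon_k\le1/25$, then $\|z^k\|_*\le3/50$ and $\varepsilon_{k+1}\le3\varepsilon_k^2$. By induction, all points of the trial are positive and $3\varepsilon_k\le8^{-2^k}$. Finally,
$$(x^k\circ s^k-\gamma\mu e)/\hat\mu=(z^k-z^*)+(u^k-u^*)\circ v^k+u^*\circ(v^k-v^*)$$
has norm at most $1.2\,\varepsilon_k$. Since $\hat\mu\le2\gamma\mu$, we obtain
$$\|x^k\circ s^k-\gamma\mu e\|_\infty\le8^{-2^k}\gamma\mu .$$
So the trial stays in $\mathcal N_\infty$. It ends in $\mathcal N_2$ because $\sqrt n\,8^{-2^r}\le n^{-11/2}<1/300$. □

**Theorem 3.1.** *The number of Newton steps taken by the algorithm is*
$$O\Big(\ln\ln n\int_{2^{-t-1}\bar\mu}^{\bar\mu}M(\mu)\,\frac{d\mu}{\mu}\Big).$$

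**Proof:** Use the variable $\lambda=\log_2(\bar\mu/\mu)$. A trial corresponds to an interval $[\lambda,\lambda+\eta]\subseteq[0,t+1]$, whose length is a power of two. If the trial fails, Lemma 3.1 gives $1/\eta<300M$ throughout the interval.

Between two failures of length $\eta$ there is a success of length $\eta/2$. So each point lies in at most three failed intervals of any one length. Summing a geometric series, we see that the number of failures is
$$\int_0^{t+1}\sum_{\text{failed intervals }\ni\,\lambda}\frac1{\text{length}}\;d\lambda\ \le\ 1800\int_0^{t+1}M\,d\lambda .$$
There are no more successes with $\eta<1$ than failures, and there are at most $t+1$ successes with $\eta=1$. Since $M\ge1$ and a trial has at most $r$ steps, the theorem follows. □

By (2), the algorithm never takes more than $O(\sqrt n\,t\ln\ln n)$ steps.

## 4 Analysis for $M$

Let $\|a_j\|_2\le1$ for all $j$. Let $b\sim N(\bar b,\sigma^2I)$ and $c\sim N(\bar c,\tau^2I)$ be independent. Put
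$$L:=2\sqrt{\ln n},\qquad\beta:=\sigma L\sqrt m,\qquad\delta:=\tau L,$$
$$\mathcal B_k:=\{(b,c):\ \|b-\bar b\|_2\le k\beta,\ \|c-\bar c\|_\infty\le k\delta\},\qquad k=1,2,3.$$
By the Gaussian tail bound, $(b,c)\notin\mathcal B_1$ with probability at most $4/n$.

**Assumption 4.1.** For all $(b,c)\in\mathcal B_3$ we have $\mathcal F_0\ne\emptyset$, and the central points with $2^{-t-1}\bar\mu\le\mu\le\bar\mu$ satisfy $\|x\|_1\le R_P$ and $\|y\|_2\le R_D$. We take $R_D\ge\tau$.

For outcomes with $\mathcal F_0=\emptyset$ the algorithm is not run, and we set $M:=0$.

**Theorem 4.1.** *Under Assumption 4.1, for each fixed $\mu\in[2^{-t-1}\bar\mu,\bar\mu]$,*
$$\mathbb E\,M(\mu)=O\!\left(m^{3/2}\,\frac{R_P}{\sigma}\Big(\frac{R_P}{\sigma}+\frac{R_D}{\tau}\Big)^{1/2}\ln^{11/4}n\right).$$

The quantities in Lemma 2.2 can be expressed through derivatives of the central point with respect to $b$ and $c$. We will bound their expectations by integrating by parts.

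On $\mathcal B_3$ we have $\|b\|_2\le R_P$, so $R_P\ge3\beta\ge\sigma$. In view of (2), we may assume that $R_P/\sigma\le n$ and $R_D/\tau\le n$. Define
$$\sigma_0:=\frac{\sigma}{3L\sqrt m},\qquad\tau_0:=\frac{\tau}{3L},\qquad J:=\{j:\ s_j<\tau_0\}.$$
Let $f$ be the density of $(b,c)$, and write $\mathbb E_k[Z]:=\int_{\mathcal B_k}Zf$. The operators $\nabla$ and $\operatorname{div}$ act on $b$, and $\partial_j:=\partial/\partial c_j$. On $\mathcal B_3$ we have $\|\nabla f\|_2\le f/\sigma_0$ and $|\partial_jf|\le f/\tau_0$.

For $k=1,2$ let
$$\zeta_k:=\min\Big\{1,\ \big(k+1-\max\{\|b-\bar b\|_2/\beta,\ \|c-\bar c\|_\infty/\delta\}\big)_+\Big\},\qquad w_k:=\zeta_k^2f .$$
The function $w_k$ is Lipschitz, equals $f$ on $\mathcal B_k$, and vanishes outside $\mathcal B_{k+1}$. Almost everywhere,
$$\|\nabla w_k\|_2\le3\zeta_kf/\sigma_0,\qquad|\partial_jw_k|\le3\zeta_kf/\tau_0 .\tag{3}$$

The central point is a smooth function of $(b,c)$ near $\mathcal B_3$. Differentiating its equations at fixed $\mu$ gives $H\,dy=db+AXS^{-1}dc$. Therefore
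$$\frac{\partial y}{\partial b}=H^{-1},\qquad\partial_jy=x_jg_j,\qquad\nabla\ln x_j=g_j,\qquad\partial_j\ln x_j=-\frac{1-h_j}{s_j}.\tag{4}$$

To treat all indices outside $J$ at once, we use a second barrier, in the analysis only. The bounded open convex set
$$K:=\{y:\ A^Ty<\bar c+4\delta e,\ \|y\|_2<R_D+\delta\}$$
has a self–concordant barrier $\varphi$ with parameter $\vartheta=O(m)$ [13, Theorem 2.5.1]. Write $\Phi:=\varphi''(y)$ and $\|u\|_\Phi:=(u^T\Phi u)^{1/2}$. We need three standard properties [13, Chapter 2]:

- $y+u\in K$ whenever $\|u\|_\Phi<1$;
- $\varphi'(y)^Tu\le\vartheta$ whenever $y+u\in K$;
- $|\varphi'(y)^Tu|\le\sqrt\vartheta\,\|u\|_\Phi$ for all $u$.

On $\mathcal B_3$, the open ball of radius $\delta$ about the central point $y$ lies in $K$. The $i$th inequality defining $K$ has slack at most $s_i+7\delta$ at $y$. With $\omega:=1+7\delta/\tau_0=O(\ln n)$, the first two properties give
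$$|a_i^Tu|\le\omega\,s_i\|u\|_\Phi\quad(i\notin J,\ u\in\mathbb R^m),\qquad\|\varphi'(y)\|_2\le\vartheta/\delta.\tag{5}$$
Substituting (1) and (5) into Lemma 2.2, we get, on $\mathcal B_3$,
$$M\le1+2R_P\sum_{j\in J}\|g_j\|_2+2R_P\big(\operatorname{tr}H^{-1}\big)^{1/2}\Big(\omega^2\operatorname{tr}(\Phi H^{-1})+\omega\sum_{j\in J}\|g_j\|_\Phi\Big)^{1/2}.\tag{6}$$

We first estimate the traces and, by a standard net argument, the size of $J$.

**Lemma 4.1.**

*(a) $\mathbb E_2[\operatorname{tr}H^{-1}]\le3R_D/\sigma_0$ and $\mathbb E_2[\operatorname{tr}(\Phi H^{-1})]\le3\vartheta/(\delta\sigma_0)$.*

*(b) $\mathbb E_3[\,|J|\,]=O(m\ln n)$ and $\mathbb E_2[\,|J|\operatorname{tr}H^{-1}]=O(m(R_D/\sigma_0)\ln n)$.*

**Proof:** By (4), the two traces equal $\operatorname{div}y$ and $\operatorname{div}\varphi'(y)$. Both are nonnegative. Multiply by $w_2$, integrate by parts in $b$, and use (3) and (5). This proves (a). The argument also proves (a) conditionally on any value of $c$.

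For $\|c-\bar c\|_\infty\le3\delta$, let $Z(c)$ be the largest number of slacks below $\tau_0$ at any point $y$ with $A^Ty\le c$ and $\|y\|_2\le R_D$. For other $c$, put $Z(c):=0$. Since $|J|\le Z(c)$ on $\mathcal B_3$, both parts of (b) follow once we show $\mathbb E Z=O(m\ln n)$.

Take a $\tau_0$–net of the ball of radius $R_D$, with at most $(3R_D/\tau_0)^m$ points. For a net point $y'$, put
$$\theta_j:=a_j^Ty'+2\tau_0,\qquad V:=\{j:\ \theta_j\ge\bar c_j-3\delta,\ c_j<\theta_j\}.$$
If $Z\ge k\ge1$, then for some net point we have $|V|\ge k$ and $c_j\ge\theta_j-3\tau_0$ for every $j\in V$.

Conditionally on $V$, the $c_j$ remain independent. The standard normal distribution function $F$ satisfies $F'(z)/F(z)\le1+\max\{-z,0\}$. So, for $j\in V$ and $z=(\theta_j-\bar c_j)/\tau\ge-3L$,
$$\Pr(c_j<\theta_j-3\tau_0\mid V)=\frac{F(z-1/L)}{F(z)}\ge\exp\Big(-\frac{1+3L+1/L}{L}\Big)\ge\exp(-4).$$
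Hence $\Pr(Z\ge k)\le\min\{1,\ (3R_D/\tau_0)^m(1-\exp(-4))^k\}$. Summing over $k$ gives $\mathbb EZ=O(m\ln n)$. □

Next we study one index at a time. Put $p_j:=\mathbb E_3[\mathbf 1_{j\in J}]$, so that $\sum_jp_j=O(m\ln n)$. Let $\psi\ge0$ be a bounded, piecewise continuous function on $(0,R_P]$ with $\psi(u)=0$ for $u\le\mu/\tau_0$. Define
$$\psi_j:=\psi(x_j),\qquad\Psi_j:=\int_0^{x_j}\psi(u)\frac{du}u,\qquad\Lambda:=\int_0^{R_P}\psi(u)\frac{du}u .$$
Then $0\le\Psi_j\le\Lambda\mathbf 1_{j\in J}$, and (4) gives
$$\nabla\Psi_j=\psi_jg_j,\qquad\partial_j\Psi_j=-\psi_j(1-h_j)/s_j.$$
The integral identities below contain no derivative of $\psi$. So they can be derived for smooth $\psi$ and then extended by dominated convergence.

**Lemma 4.2.**
$$\mathbb E_2\Big[\psi_j\frac{h_j}{x_j}\Big]\le\frac{3\Lambda p_j}{\sigma_0},\qquad\mathbb E_2\Big[\psi_j\frac{1-h_j}{s_j}\Big]\le\frac{3\Lambda p_j}{\tau_0}.$$

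**Proof:** The integrands are nonnegative and equal $a_j^T\nabla\Psi_j$ and $-\partial_j\Psi_j$. Multiply by $w_2$, integrate by parts and use (3). □

As a first application, let $U:=(n\mu/\tau_0,\ \sigma_0/n)$, which may be empty. Use the first inequality with $\psi(u)=u\mathbf 1_U(u)$, for which $\Lambda\le\sigma_0/n$. Use the second with $\psi(u)=(\mu/u)\mathbf 1_U(u)$, for which $\Lambda\le\tau_0/n$. Adding the results gives
$$\mathbb E_2[\mathbf 1_{x_j\in U}]\le6p_j/n.\tag{7}$$

From now on we take
$$\psi(u):=\min\Big\{1,\ \frac{n\mu}{\tau_0u}+\frac{nu}{\sigma_0}\Big\}\qquad\text{for }u>\mu/\tau_0 .$$
Then $\Lambda\le2+\ln n+\ln(nR_P/\sigma_0)=O(\ln n)$, whatever the value of $\mu$. For $j\in J$ we have $x_j/\psi_j\le x_j+\sigma_0/n$, and $\psi_j=1$ unless $x_j\in U$.

The next lemma is the main estimate.

**Lemma 4.3.**

*(a)* $\displaystyle\sum_j\mathbb E_1[\psi_j\|g_j\|_\Phi]=O\Big(\frac{m^{3/2}\ln^2n}{\sigma_0\tau_0}\Big).$

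*(b)* $\displaystyle\sum_j\mathbb E_1[\psi_j\|g_j\|_2]=O\Big(\frac{\ln^2n}{\sigma_0}\Big(\frac{mR_P}{\sigma_0}+\frac{m^2R_D}{\tau_0}\Big)^{1/2}\Big).$

**Proof:** Let $(Y,C)$ denote $(\varphi'(y),\Phi)$ in part (a), and $(y,\text{identity})$ in part (b). Write $\|u\|_C^2=u^TCu$. By (4),
$$\operatorname{div}Y=\operatorname{tr}(CH^{-1}),\qquad\partial_jY=x_jCg_j.$$
Define
$$Q_j:=x_j\|g_j\|_C^2+\frac{1-h_j}{s_j}\operatorname{tr}(CH^{-1}),\qquad T_j:=\int w_1\psi_jQ_j,\qquad F_j:=\int\zeta_1f\,\psi_j\|g_j\|_C .$$
These integrals are finite, and it suffices to bound $\sum_jF_j$.

The largest eigenvalue of $H^{-1/2}CH^{-1/2}$ is at most its trace. Hence
$$\|g_j\|_C^2\le\operatorname{tr}(CH^{-1})\,g_j^THg_j=\operatorname{tr}(CH^{-1})\frac{h_j}{x_js_j}.$$
It follows that $Q_jh_j/x_j\ge h_j\|g_j\|_C^2+(1-h_j)\|g_j\|_C^2=\|g_j\|_C^2$. The Cauchy–Schwarz inequality and Lemma 4.2 now give
$$F_j^2\le T_j\cdot3\Lambda p_j/\sigma_0 .\tag{8}$$

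The reason for introducing $Q_j$ is that $\psi_jQ_j$ is a sum of $2\times2$ Jacobian determinants. It can therefore be written as a divergence in two ways:
$$\begin{aligned}\psi_jQ_j&=(\partial_jY)^T\nabla\Psi_j-(\operatorname{div}Y)\,\partial_j\Psi_j\\&=\partial_j(Y^T\nabla\Psi_j)-\operatorname{div}(Y\,\partial_j\Psi_j)\\&=\operatorname{div}(\Psi_j\,\partial_jY)-\partial_j(\Psi_j\operatorname{div}Y).\end{aligned}$$
Integration by parts yields
$$T_j=\int\big(\partial_j\Psi_j\;Y^T\nabla w_1-\partial_jw_1\;Y^T\nabla\Psi_j\big),\tag{9}$$
$$T_j=\int\Psi_j\big(\partial_jw_1\operatorname{div}Y-(\nabla w_1)^T\partial_jY\big).\tag{10}$$

For (a), use (9). By (3), (5), Lemma 4.2 and the inequality $|Y^Tg_j|\le\sqrt\vartheta\|g_j\|_\Phi$,
$$T_j\le\frac{3\vartheta}{\delta\sigma_0}\cdot\frac{3\Lambda p_j}{\tau_0}+\frac{3\sqrt\vartheta}{\tau_0}F_j .$$
Put $\rho_j:=\sqrt\vartheta\,\Lambda p_j/(\sigma_0\tau_0)$. Since $\tau_0\le\delta$, (8) gives $F_j^2\le27\rho_j^2+9\rho_jF_j$. Thus $F_j\le12\rho_j$, and summation proves (a).

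For (b), use (10):
$$T_j\le\frac{3\Lambda}{\tau_0}\mathbb E_2[\mathbf 1_{j\in J}\operatorname{tr}H^{-1}]+\frac{3\Lambda}{\sigma_0}\int\zeta_1f\,\mathbf 1_{j\in J}\,x_j\|g_j\|_2 .$$
For $j\in J$ we have $x_j\|g_j\|_2\le(\psi_jQ_j)^{1/2}(x_j/\psi_j)^{1/2}$. So the last integral is at most $T_j^{1/2}\,\mathbb E_2[x_j+\sigma_0/n]^{1/2}$. Absorbing the factor $T_j^{1/2}$ into the left–hand side, we get
$$T_j\le\frac{6\Lambda}{\tau_0}\mathbb E_2[\mathbf 1_{j\in J}\operatorname{tr}H^{-1}]+\frac{9\Lambda^2}{\sigma_0^2}\mathbb E_2[x_j+\sigma_0/n].$$
By Lemma 4.1(b) and $\|x\|_1+\sigma_0\le2R_P$,
$$\sum_jT_j=O\Big(\Big(\frac{mR_D}{\sigma_0\tau_0}+\frac{R_P}{\sigma_0^2}\Big)\ln^2n\Big).$$
Finally, (8) gives $\sum_jF_j\le\big(\sum_jT_j\big)^{1/2}\big(3\Lambda\sum_jp_j/\sigma_0\big)^{1/2}$, which proves (b). □

**Proof of Theorem 4.1:** Consider the event that $(b,c)\notin\mathcal B_1$ or that some $x_j$ lies in $U$. By (7), its probability is $O(m\ln n/n)$. By (2), it contributes $O(m)$ to $\mathbb EM$.

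Outside this event, $\psi_j=\mathbf 1_{j\in J}$ for all $j$. Take expectations in (6). Its second term is bounded by Lemma 4.3(b). By the Cauchy–Schwarz inequality and Lemmas 4.1(a) and 4.3(a), its third term contributes
$$O\Big(m^{3/4}\,\frac{R_P}{\sigma_0}\Big(\frac{R_D}{\tau_0}\Big)^{1/2}\ln^{3/2}n\Big).$$
Altogether,
$$\mathbb EM=O\Big(\frac{R_P}{\sigma_0}\Big(\frac{mR_P}{\sigma_0}+\frac{m^2R_D}{\tau_0}\Big)^{1/2}\ln^2n\Big).$$
Substituting the values of $\sigma_0$ and $\tau_0$ completes the proof. □

Combining Theorems 3.1 and 4.1, and using $\ln\ln n=O(\ln^{1/4}n)$, we obtain the main result.

**Corollary 4.1.** *Let $\|a_j\|_2\le1$ for all $j$, and let Assumption 4.1 hold. Start the algorithm at a point of $\mathcal N_2$ with $\mu\le\bar\mu$, which may depend on $(b,c)$. Then the expected number of Newton steps is*
$$O\!\left(m^{3/2}\,\frac{R_P}{\sigma}\Big(\frac{R_P}{\sigma}+\frac{R_D}{\tau}\Big)^{1/2}\,t\,\ln^3n\right).$$

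If the columns have norm at most $\ell$, dividing $A$ and $b$ by $\ell$ gives the same bound with $\ell R_P$ and $\ell R_D$ in place of $R_P$ and $R_D$.

As an example, consider relaxations of set partitioning problems, the type of problem studied in [4]. Let $A$ be any $0$–$1$ matrix that has no zero column and contains an identity matrix of order $m$. Let $\bar b=e$, $\bar c\in[0,1]^n$, $n\bar\mu\le m$ and $\sigma=\tau\le1/(12\sqrt{m\ln n})$.

On $\mathcal B_3$ we have $b\in[\frac12,\frac32]^m$ and $c\in[-\frac12,\frac32]^n$, so interior solutions exist. Also $\|x\|_1\le\frac32m$, $y\le\frac32e$ and $b^Ty=c^Tx-n\mu\ge-\frac74m$. The last two inequalities give $\|y\|_1\le10m$. The expected number of steps is therefore $O(m^{15/4}\sigma^{-3/2}\,t\ln^3n)$, although both $n$ and $\Delta$ may be exponential in $m$.

### 4.1 Integral Matrices

For an integral matrix, a bound on the subdeterminants can replace the noise in $c$. In this subsection the columns are not normalized.

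**Theorem 4.2.** *Let $A$ be as in Lemma 2.3, let $c$ be fixed, and let $b\sim N(\bar b,\sigma^2I)$. Suppose that whenever $\|b-\bar b\|_2\le2\beta$ we have $\mathcal F_0\ne\emptyset$ and $\|b\|_2\le R_b$, and that the central points with $2^{-t-1}\bar\mu\le\mu\le\bar\mu$ then satisfy $\|y\|_2\le R_D$. Then the expected number of Newton steps taken by the algorithm is*
$$O\Big(m^5\Delta^6\,\frac{R_b}{\sigma}\;t\,\ln\Big(n+\frac{2^tR_bR_D}{\bar\mu}\Big)\ln\ln n\Big).$$

**Proof:** Fix $\mu$. Let $(x,y,s)$ and $(x',y',s')$ be the central points for two right–hand sides $b,b'$ in the given ball. Then
$$\mu x_j/x_j'=x_js_j'\le x^Ts'=n\mu+b^T(y-y')\le n\mu+2R_bR_D .$$
So $\ln x_j$ varies by at most $\Lambda':=\ln(n+2R_bR_D/\mu)$ over the ball.

Let $f$ now be the density of $b$, and put $\zeta:=\min\{1,(2-\|b-\bar b\|_2/\beta)_+\}$. By (4),
$$\int\zeta f\,a_j^Tg_j=-\int(\ln x_j-\min\ln x_j)\,a_j^T\nabla(\zeta f)\le\Lambda'\|a_j\|_2\Big(\frac1\beta+\frac1\sigma\Big)\le\frac{2\sqrt m\,\Delta\Lambda'}{\sigma}.$$
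By Lemma 2.3, $\int\zeta f\,\|g_j\|_2\le2m\Delta^2\Lambda'/\sigma$.

Among equal columns, $\|g_j\|_2$ is largest for one with the smallest $c_j$, and this choice does not depend on $b$. Lee, Paat, Stallknecht and Xu [10] proved that an integral matrix of rank $m$ whose $m\times m$ subdeterminants are bounded by $\Delta$ has $O(m^2\Delta^2)$ distinct columns. Hence
$$\int\zeta f\max_j\|g_j\|_2=O(m^3\Delta^4\Lambda'/\sigma).$$
Use Lemma 2.3 when $\|b-\bar b\|_2\le\beta$, and (2) otherwise. This gives $\mathbb EM=O(m^5\Delta^6R_b\Lambda'/\sigma)$, and Theorem 3.1 finishes the proof. □

### 4.2 A Lower Bound

The following example combines a polygon, as in Powell [14], with a repeated redundant constraint, as in [6].

**Theorem 4.3.** *For every integer $k\ge8$ there is an instance with unit columns and*
$$m=2,\quad n=k^3,\quad t=14,\quad\sigma=\Theta(1/\sqrt{\ln n}),\quad\tau=\Theta(k^{-2}/\sqrt{\ln n})$$
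*that satisfies Assumption 4.1 with $R_P,R_D=O(1)$ and has the following property. For every $(b,c)\in\mathcal B_3$, every sequence of Newton steps whose points lie in $\mathcal N_\infty$ and which leads from $\mu=\bar\mu$ to $\mu\le2^{-t}\bar\mu$ has $\Omega(k)$ steps.*

**Proof:** For $i\le k$, let $a_i=(\cos(2\pi i/k),\sin(2\pi i/k))^T$ and $\bar c_i=1$. For $j>k$, let $a_j=(1,0)^T$ and $\bar c_j=4$. Take $\bar b=(0,1)^T$ and $\bar\mu=100/n$. Choose $\sigma$ and $\tau$ so that $3\beta=1/100$ and $3\delta=k^{-2}$.

Let $(b,c)\in\mathcal B_3$. The columns span $\mathbb R^2$ positively and $c>0$, so $\mathcal F_0\neq\emptyset$. Every dual feasible $y$ satisfies
$$\|y\|_2\le(1+k^{-2})/\cos(\pi/k)=1+O(k^{-2}),\tag{11}$$
and this bound is less than $1.1$. From $c^Tx=n\mu+b^Ty$ we get $\|x\|_1=O(1)$ for $\mu\le\bar\mu$. Thus Assumption 4.1 holds. By (11), if $u$ is a unit vector and $y$ is feasible, then
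$$u^Ty\ge1-O(k^{-2})\quad\text{implies}\quad\|y-u\|_2=O(1/k).\tag{12}$$

Consider a point of $\mathcal N_\infty$ with $\mu\le\bar\mu$. For $j>k$ we have $s_j\in[2,6]$, so $\xi:=\sum_{j>k}x_j$ lies in $[n\mu/24,\,n\mu]$. Put
$$b':=\sum_{i\le k}x_ia_i=b-\xi\,(1,0)^T.$$
Then $\sum_{i\le k}x_i\ge\|b'\|_2\ge0.99$ and $\sum_{i\le k}x_is_i\le\frac32k\mu=O(k^{-2})$. This has two consequences.

First,
$$b'^Ty=\sum_{i\le k}x_i(c_i-s_i)\ge(1-k^{-2})\|b'\|_2-O(k^{-2}).$$
By (12), $y$ is within $O(1/k)$ of $b'/\|b'\|_2$. At the first point of the sequence $\xi\ge4$, and at the last point $\xi\le1/100$. So the corresponding vectors $y$ are at distance at least $1/2-O(1/k)$.

Second, some $i\le k$ has $s_i=O(k^{-2})$. Let $(x^+,y^+,s^+)$ be the next point. The Newton equation gives
$$\frac{x_i^+}{x_i}+\frac{s_i^+}{s_i}=2+\alpha\Big(\frac{\gamma\mu}{x_is_i}-1\Big)\le3 .$$
Hence $s_i^+\le3s_i$. By (12), both $y$ and $y^+$ are within $O(1/k)$ of $a_i$. So each step moves $y$ by $O(1/k)$, and $\Omega(k)$ steps are needed. □

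The theorem applies to the steps of the successful trials of our algorithm. On these instances Corollary 4.1 gives $k$ times a power of $\ln k$. Consequently the exponent $1/2$ of $R_D/\tau$ cannot be lowered, even at the price of higher powers of $m$, $R_P/\sigma$ and $\ln n$. Taking $c=\bar c$ also shows that, for general matrices, noise in $b$ alone does not give a bound polylogarithmic in $n$.

## 5 Conclusion

We measured scaled projections in norms adapted to the current point. The resulting number $M$ controls the step length, as $\kappa^2(D)m^2\Delta^2$ does in [17]. Unlike $\kappa(D)$, it stays bounded as $\mu$ tends to zero, and under Assumption 4.1 its expectation is polylogarithmic in $n$. Within this model, slow growth in $n$ is a property of the ordinary central path for every matrix, and requires no reweighting of the constraints.

The bounds concern the perturbed problem, and they do not include the cost of finding a well–centered starting point. They improve on $\sqrt n\,t$ only when $n$ is large compared with $m$ and the inverse noise levels. They also rely on recentering, so they do not cover the longest–step rule with fixed $\gamma$ considered in [17]. The exponent of $R_D/\tau$ is optimal, but we do not know the optimal exponents of $m$ and $R_P/\sigma$.
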